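# Without Multiplication by Numbers, a Continuous Nonlinearity Can Interpolate All Finite Data and Still Fail to Be Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the functions obtained from one continuous function σ, the identity and real constants by addition, subtraction and superposition. Suppose that, on some interval, σ is nonaffine and either has bounded variation or is Hölder with exponent greater than 1/2. Then these functions are dense in C(**R**) unless σ is the lift of a circle map.

Continuity alone does not suffice. We construct a bounded uniformly continuous σ for which these functions interpolate all finite data exactly, yet approximate neither x/2 nor x² uniformly on any interval. Such σ are dense in C(**R**).

**Keywords**—Approximation, Superposition, Near-rings, Neural networks, Integer weights.

## 1. INTRODUCTION

This work determines a limit to the principle that any nonlinearity is universal. Let C(**R**) carry the topology of uniform convergence on compact sets. The principle has the following precise form; an earlier relative is due to de Leeuw and Katznelson [2].

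**GORBAN THEOREM.** *(See [1, Theorem 1].) A closed linear subspace of* C(**R**) *that contains* 1, id *and a nonaffine function, and is closed under superposition, equals* C(**R**).

Three operations occur here: addition, multiplication by a number, and superposition. We ask whether the second can be omitted, that is, whether the subspace can be replaced by an additive group containing the constants.

There is one evident obstruction. For $T>0$, the set
$$\mathbf C_T=\{f\in C(\mathbf R): f(x+T)-f(x)\in T\mathbf Z\text{ for all }x\}$$
of lifts of circle maps is closed under the remaining operations.

Our answer has two parts. *For a nonlinearity with a little regularity on one interval, this is the only obstruction (Theorem 1). For a merely continuous nonlinearity there is another, which no finite set of data detects (Theorem 2).*

In terms of neural networks, the weights are integers and the biases are real. By repeating neurons, the weights may be taken in $\{0,\pm1\}$. Depth, width and connections between layers are unrestricted.

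With real weights, one hidden layer suffices for every continuous nonpolynomial activation [3]. Weights $\pm1$ have been studied for particular activations. Khan [4] considers tanh with real biases, and Güntürk and Li [5] obtain approximation rates for the quadratic activation. The closest result for arbitrary activations is that of Ismailov [6]: any continuous nonaffine function, together with $1-x/2$, generates a dense set under addition and superposition. There the second generator restores multiplication by all dyadic numbers. We know of no earlier classification without such a generator, and of no earlier example like Theorem 2.

## 2. NEAR-RINGS OF CONTINUOUS FUNCTIONS OF ONE VARIABLE

By a *near-ring* we mean a subset of C(**R**) that contains id and all constants and is closed under subtraction and superposition. The closure of a near-ring is a near-ring. Let $\mathbf G(\sigma)$ be the smallest near-ring containing σ.

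Intervals serving as domains are compact and nondegenerate. A continuous function on an interval is *tame* if it has bounded variation or is Hölder with some exponent $\alpha>1/2$.

**THEOREM 1.** *Let* $\mathbf E$ *be a closed near-ring. Suppose that on some interval* $J$ *a tame function* $g$, *not of the form* $mx+c$ *with* $m\in\mathbf Z$, *is a uniform limit of functions from* $\mathbf E$. *Then* $\mathbf E$ *is the set of all affine functions, one of the sets* $\mathbf C_T$, *or* C(**R**).

For an interval $K$, let $\mathbf E(K)$ be the closure of $\mathbf E|_K$ in $C(K)$, and put
$$\mathbf V(K)=\{v:\mathbf Rv\subset \mathbf E(K)\}.$$
This is a closed linear space containing the constants. If $\varphi\in\mathbf E(J)$, and $u\in\mathbf E(K)$ takes values in the interior of $J$, then $\varphi\circ u\in\mathbf E(K)$. The next two lemmas assume the hypotheses of Theorem 1.

**LEMMA 1.** *For some interval* $J'$, *the space* $\mathbf V(J')$ *contains a nonconstant function.*

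PROOF. Suppose that $g$ is affine. After translating $J$ to have midpoint 0, we get $\theta x\in\mathbf E(J)$ with $0<\theta<1$. Then $m\theta^nx\in\mathbf E(J)$ for all $m\in\mathbf Z$ and $n\ge1$, so $x\in\mathbf V(J)$.

Otherwise there is $b>0$ such that $\psi(x)=g(x+b)-g(x)$ is nonconstant on $J'=J\cap(J-b)$. For a finite union of intervals $A\subset[0,b]$, let $F_A(x)$ be the sum of the increments of $g$ over the components of $x+A$. Then $F_A\in\mathbf E(J')$. It suffices to approximate $c\psi$ by such functions for each $c\in(0,1)$.

In the Hölder case we use random rounding. Cut $[0,b]$ into $n$ equal parts and put each into $A$ independently with probability $c$. Hoeffding's inequality gives
$$\mathbb P(|F_A(x)-c\psi(x)|>\varepsilon)\le2\exp(-c'\varepsilon^2n^{2\alpha-1}),$$
with $c'>0$ independent of $x$ and $n$. For large $n$, some $A$ therefore gives error at most ε on a grid of step $n^{-3}$. Between grid points the error changes by $O(n^{1-3\alpha})$.

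In the case of bounded variation, $dg=\kappa^+-\kappa^-$ with finite nonatomic measures $\kappa^\pm$. Wiener's lemma [7] says that the squared moduli of the Fourier coefficients of a finite nonatomic measure on the circle tend to zero in the Cesàro sense. A diagonal argument gives a sequence of $n$ along which the image of $\kappa^\pm|_I$ under $y\mapsto ny\bmod1$ tends weakly to $\kappa^\pm(I)$ times Lebesgue measure, for every interval $I$ with rational ends. Since there are no atoms, the convergence is uniform over all arcs of the circle and all intervals $I$. For $A=\{y\in[0,b]:ny\bmod 1\in[0,c)\}$ we obtain $F_A\to c\psi$ uniformly. ∎

**LEMMA 2.** *For every interval* $K$, *all elements of* $\mathbf E(K)$ *of sufficiently small norm belong to* $\mathbf V(K)$.

PROOF. Mollify the function from Lemma 1, as in [1], then translate and normalize it. This gives a smooth $\psi\in\mathbf V([-a,a])$ with $\psi(0)=0$ and $\psi'(0)=1$. Choose $0<\delta<a$ with $|\psi(y)-y|\le|y|/2$ for $|y|\le\delta$. If $u_0\in\mathbf E(K)$ and $\|u_0\|_\infty\le\delta$, put $u_{n+1}=u_n-\psi\circ u_n$. Then $u_0=\sum_n\psi\circ u_n\in\mathbf V(K)$. ∎

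PROOF OF THEOREM 1. If $\mathbf E$ consists of affine functions, their slopes form a closed subring of **R** properly containing **Z**. This subring is **R**.

Now let $\mathbf E$ contain a nonaffine function. By Lemma 2, $\mathbf V(K)$ contains every function joined to a constant by a path in $\mathbf E(K)$. Thus it contains $f\circ v$ and $f(x+a)-f(x+b)$ for all $f\in\mathbf E$, $v\in\mathbf V(K)$ and $a,b\in\mathbf R$. The Gorban theorem applies to $\{\varphi:\varphi\circ\mathbf V(K)\subset\mathbf V(K)\}$. Hence $\mathbf V(K)$ is closed under squaring and is an algebra.

Let Π be the set of $a$ such that $f(x+a)-f(x)$ is constant for every $f\in\mathbf E$. It is a proper closed subgroup of **R**, so $\Pi=T\mathbf Z$ with $T\ge0$. Two points not separated by $\mathbf V(K)$ differ by an element of Π. By the Stone–Weierstrass theorem, $\mathbf E=C(\mathbf R)$ if $T=0$.

If $T>0$, the same theorem shows that $\mathbf E$ contains all continuous $T$-periodic functions, so $\mathbf E\supset\mathbf C_T$. For $f\in\mathbf E$, the real and imaginary parts of $e^{2\pi if/T}$ are then bounded members of $\mathbf E$, and hence are $T$-periodic. Thus $f\in\mathbf C_T$. ∎

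**COROLLARY.** *Let* $\sigma\in C(\mathbf R)$ *be tame and nonaffine on some interval. Then* $\mathbf G(\sigma)$ *is dense in* C(**R**) *if and only if* σ *belongs to no* $\mathbf C_T$.

## 3. A NONLINEARITY THAT INTERPOLATES BUT DOES NOT APPROXIMATE

**THEOREM 2.** *Every nonempty open subset of* C(**R**) *contains a bounded uniformly continuous function* σ *with the following properties.*

1. *The functions of* $\mathbf G(\sigma)$ *take arbitrary prescribed values on every finite set. In particular,* σ *belongs to no* $\mathbf C_T$.
2. *Let* $g$ *be a limit in measure of functions from* $\mathbf G(\sigma)$ *on an interval* $J$. *If* $g$ *is constant on a set of positive measure, then it is constant almost everywhere on* $J$.
3. *On any interval, the only tame uniform limits of functions from* $\mathbf G(\sigma)$ *are the functions* $mx+c$ *with* $m\in\mathbf Z$.

We build σ so that every use of it adds noise which integer weights cannot average out. An induction on depth, with constants independent of the depth, then shows that small fluctuations of every function in $\mathbf G(\sigma)$ are nearly Gaussian. The two classical ideas behind this are the Gaussian behaviour of lacunary sums [8] and Lévy's characterization of Brownian motion [9].

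Below, $C$ and the constants in $O(\cdot)$ are absolute. The integer $k_0$ is sufficiently large in terms of these constants. For $k\ge k_0$ put
$$M_k=20^k,\qquad L_k=2^{100^k},\qquad\varepsilon_k=L_k^{-2}.$$
We omit the index $k$ when it is fixed.

### 3.1. Regular groups

Let $(B_t)_{0\le t\le1}$ be Brownian motion with its filtration $(\mathcal F_t)$, and put $x=B_1$. We identify a function $f$ with the random variable $f(x)$. Write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$.

For $f,g\in L^2(\mathcal F_1)$, let $[f,g]_t$ be the covariation of the continuous martingales $\mathbb E_rf$ and $\mathbb E_rg$ **over the remaining interval** $t\le r\le1$. Define
$$N_t(f)=\|f-\mathbb E_tf\|_2,\qquad D_t(f,g)=\big\|[f,g]_t-\mathbb E[f,g]_t\big\|_1 .$$
The seminorm $N_t(f)$ decreases continuously to $N_1(f)=0$, and $N_t(\varphi(f))\le\operatorname{Lip}(\varphi)N_t(f)$.

We use the standard facts [9]
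$$\mathbb E_t[f,g]_t=\mathbb E_t(fg)-\mathbb E_tf\,\mathbb E_tg,\qquad [f,g]^2\le[f,f][g,g],\qquad \mathbb E[f,f]_t^2\le C\,\mathbb Ef^4,$$
the second being valid over any time interval. Thus $D_t$ is a seminorm in each argument, and $D_t(f,g)\le2N_t(f)N_t(g)$. For martingale differences $d_l$ we use the inequalities of Davis [10] and Azuma [11]:
$$\mathbb E\Big|\sum d_l\Big|\le C\,\mathbb E\Big(\sum d_l^2\Big)^{1/2},\qquad \mathbb Ee^{z\sum d_l}\le\exp\Big(\frac{z^2}2\sum\|d_l\|_\infty^2\Big).$$

Call an additive group $G\subset L^2$ containing the constants *regular* if, for all $u,v\in G$, all $t$ and all $k\ge k_0$,
$$N_t(u),\,N_t(v)\le8^{-k}\quad\Longrightarrow\quad D_t(u,v)\le N_t(u)N_t(v)/k.\tag{1}$$

**LEMMA 3.** *Let* $U\in L^2$ *and* $\mathbb E_rU=0$. *Let* $V\ge0$ *and* $c$ *be bounded and* $\mathcal F_r$-*measurable. If* $\|[U,U]_r-V\|_1\le\delta\le1$, *then*
$$\|\mathbb E_re^{iU}-e^{-V/2}\|_2\le C\sqrt\delta .$$
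*If also* $\|Y\|_2\le2$ *and* $\|[U,Y]_r-c\|_1\le\delta$, *then*
$$\|\mathbb E_r(e^{iU}Y)-(\mathbb E_rY+ic)e^{-V/2}\|_1\le C\sqrt\delta .$$

PROOF. Put $U_s=\mathbb E_sU$, and let $\langle\cdot,\cdot\rangle_s$ denote covariation over $[r,s]$. Let τ be the first time at which $\langle U,U\rangle$ reaches $V+1$, or 1 if there is none. The process
$$Z_s=\exp\big(iU_{s\wedge\tau}+(\langle U,U\rangle_{s\wedge\tau}-V)/2\big),\qquad s\ge r,$$
is a martingale bounded by $\sqrt e$, with $Z_r=e^{-V/2}$. We have $|Z_1-e^{iU}|\le C\min(1,|[U,U]_r-V|)$, so $\|Z_1-e^{iU}\|_2\le C\sqrt\delta$. This proves the first estimate.

Itô's formula gives
$$\mathbb E_r(Z_1Y)=Z_r\mathbb E_rY+i\,\mathbb E_r\int_r^\tau Z_s\,d\langle U,Y\rangle_s=Z_r\mathbb E_rY+i\,\mathbb E_r\big(Z_1\langle U,Y\rangle_\tau\big).$$
The expected quadratic variation of $U$ after τ is at most δ. Hence $\|\langle U,Y\rangle_\tau-c\|_1\le\delta+2\sqrt\delta$, and the second estimate follows. ∎

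**LEMMA 4.** *Given* $\rho,P>0$ *and* $0<\varepsilon<1$, *there is* $h>0$ *such that*
$$\mathbb P(\operatorname{dist}(u,P\mathbf Z)\le h)\le\varepsilon$$
*whenever* $u$ *belongs to a regular group and* $\min_{m\in\mathbf Z}\|u-mP\|_2\ge\rho$. *In particular, if* $N_0(u)\ge\rho$, *the estimate holds for* $u-c$ *for every constant* $c$.

PROOF. If $N_0(u)\le\varepsilon\rho/4$, then $\operatorname{dist}(\mathbb Eu,P\mathbf Z)\ge\rho/2$, and Chebyshev's inequality applies with $h=\rho/4$.

Otherwise fix $R>0$ and an integer $k\ge\max(R^2,k_0)$. For $|\xi|\ge R/\min(\varepsilon\rho/4,8^{-k})$, choose $r$ with $|\xi|N_r(u)=R$. Lemma 3 and (1) give
$$|\mathbb Ee^{i\xi u}|\le e^{-R^2/2}+CR/\sqrt k.$$
Thus $\mathbb Ee^{i\xi u}\to0$ as $|\xi|\to\infty$, uniformly in $u$ and in the group. For some $n$ independent of $u$, the function $F(y)=|n^{-1}\sum_{j=1}^ne^{2\pi ijy/P}|^2$ therefore satisfies $\mathbb EF(u)\le\varepsilon/2$. Finally, $F\ge1/2$ near $P\mathbf Z$. ∎

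### 3.2. Construction of σ

Choose $k_0$ and a Lipschitz function $\sigma_{k_0-1}$ of period $2^{k_0}$ so that the given open set contains all continuous functions within uniform distance $2^{2-k_0}$ of $\sigma_{k_0-1}$.

Divide the *levels* $l=1,2,\dots$ into consecutive runs $\Lambda_{k_0},\Lambda_{k_0+1},\dots$, with $L_k$ levels in $\Lambda_k$. For $l\in\Lambda_k$ we shall define a Lipschitz function $s_l$ of period $2^k$ with $|s_l|\le\sqrt2$. Put
$$S_l=L_k^{-1/2}\sum_{m\in\Lambda_k,\ m<l}s_m,\qquad w_l=\exp(-2^{-k}|S_l|),$$
$$\sigma_k=4^{-k}L_k^{-1/2}\sum_{l\in\Lambda_k}w_ls_l,\qquad \sigma=\sum_{k\ge k_0-1}\sigma_k .$$

The factors $w_l$ make σ continuous. Indeed, let $\Psi(z)=\int_0^z\exp(-2^{-k}|y|)\,dy$, so that $|\Psi|\le2^k$. The term $L^{-1/2}w_ls_l$ differs from $\Psi(S_l+L^{-1/2}s_l)-\Psi(S_l)$ by at most $2^{-k}/L$. Summing gives $|\sigma_k|\le2^{1-k}$ for $k\ge k_0$. Hence σ is bounded, uniformly continuous, and in the given open set.

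Write $d_k(u,v)=\min_{m\in\mathbf Z}\|u-v-m2^k\|_2$. Start with $\rho_0=R_0=\lambda_0=1$. At level $l\in\Lambda_k$ make the following choices, in which $u,v$ range over the elements of an arbitrary regular group.

**(a)** Divide $\mathbf R/2^k\mathbf Z$ into at least two equal cells $[ah,(a+1)h)$. By Lemma 4, we can take $h$ so small that:

- if $N_0(u)\ge\rho_{l-1}$, then $u$ falls in any given cell with probability at most ε;
- if $d_k(u,v)\ge\rho_{l-1}$, then $u$ and $v$ fall in the same cell with probability at most ε.

**(b)** Assign rational numbers $p_a\in[1,1+1/R_{l-1}]$ to the cells so that the ratios $p_a/p_b$, $a\ne b$, are all distinct. Choose $0<\gamma<1/10$ so that these ratios and the number 1 are more than $10\gamma$ apart. Let $\pi_l(y)=p_a$ on the $a$th cell, and put $R_l=\max(R_{l-1},1/(\gamma\varepsilon))$.

**(c)** Fix an integer $K\ge(R_l/\varepsilon)^2$. Choose
$$\lambda_l>\max(\lambda_{l-1},\,8^KR_l,\,R_l/\rho_{l-1}),\qquad \lambda_lp_ah\in2\pi\mathbf Z\ \text{ for all }a.$$
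Take it so large that $u$ and $\mathbb E_ru$ lie in different cells with probability at most $\varepsilon^2$ whenever $N_0(u)\ge\rho_{l-1}$ and $\lambda_lN_r(u)\le R_l$. This is possible by Lemma 4 with $P=h$ and Chebyshev's inequality. Define
$$s_l(y)=\sqrt2\cos(\lambda_l\pi_l(y)y).$$
This function has period $2^k$. Its pieces agree at the ends of the cells, so it is Lipschitz.

**(d)** Choose $0<\rho_l<\rho_{l-1}/2$ such that
$$\rho_l\Big(\operatorname{Lip}s_l+\operatorname{Lip}(w_ls_l)+\operatorname{Lip}w_{l+1}+\sum_{j<k}\operatorname{Lip}\sigma_j\Big)\le\varepsilon .$$

Lemma 4 is uniform over regular groups, so these choices do not presuppose any property of $\mathbf G(\sigma)$.

### 3.3. Estimates within one run

In this subsection $G$ is regular and $k$ is fixed.

**LEMMA 5.** *Let* $u,v\in G$, $l,m\in\Lambda_k$ *and* $N_t(u)\ge\rho_{l-1}$.

(i) $\|\mathbb E_ts_l(u)\|_2+\|\mathbb E_t(s_l(u)^2)-1\|_2\le C\varepsilon$.

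(ii) *Suppose that* $N_0(v)\ge\rho_{m-1}$, *and that either* $m\ne l$ *or* $d_k(u,v)\ge\rho_{l-1}$. *Then* $\|\mathbb E_t(s_l(u)s_m(v))\|_1\le C\varepsilon$.

(iii) *We have* $\|\mathbb E_t(s_l(u)Y)\|_1\le C\varepsilon$ *provided that* $\|Y\|_2\le2$ *and*
$$D_r(u,Y)\le\varepsilon^3N_r(u)\quad\text{whenever } r\ge t\text{ and }N_r(u)\le8^{-1/\varepsilon^4}.\tag{2}$$

PROOF. It suffices to prove each estimate at some time $r\ge t$.

For (i) and (iii), choose $r$ with $\lambda_lN_r(u)=1/\varepsilon$. Then $N_r(u)\le8^{-K}$, where $K\ge\varepsilon^{-4}$. Put $p=\pi_l(\mathbb E_ru)\in[1,2]$ and $U=\lambda_lp(u-\mathbb E_ru)$. Outside an event of probability at most $\varepsilon^2$,
$$s_l(u)=\sqrt2\cos(\lambda_lp\,\mathbb E_ru+U).$$
By (1), $\|[U,U]_r-V\|_1\le4\varepsilon^2$ with $V=p^2/\varepsilon^2$. Lemma 3 for $U$ and $2U$ gives (i).

For (iii), take $c=\lambda_lp\,\mathbb E[u,Y]_r$. Then $|c|\le4/\varepsilon$, and $\|[U,Y]_r-c\|_1\le2\varepsilon^2$ by (2). Apply the second part of Lemma 3.

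For (ii), put $R=R_{\min(l,m)}$. Let $r$ be the first time at which both
$$\alpha=\lambda_lN_r(u)/R,\qquad\beta=\lambda_mN_r(v)/R$$
are at most 1. Then $r>t$ and $\max(\alpha,\beta)=1$. The rest of the argument is symmetric, so assume $l\le m$, and take $\gamma,K$ from level $l$.

Put $p=\pi_l(\mathbb E_ru)$, $q=\pi_m(\mathbb E_rv)$ and
$$U=\lambda_lp(u-\mathbb E_ru)\pm\lambda_mq(v-\mathbb E_rv).$$
Obtain $V$ from $[U,U]_r$ by replacing $[u,u]_r$, $[u,v]_r$ and $[v,v]_r$ by their expectations. Then $V\ge R^2(p\alpha-q\beta)^2$, and (1) gives $\|[U,U]_r-V\|_1\le16R^2/K\le16\varepsilon^2$. By (c) and Lemma 3,
$$\|\mathbb E_r(s_l(u)s_m(v))\|_1\le C\varepsilon+C\,\mathbb P(|p\alpha-q\beta|<\gamma).$$
On the last event, $\alpha>1/3$ and $|p/q-\beta/\alpha|<3\gamma$. Note that $\beta/\alpha$ is deterministic.

If $m>l$, then $1\le q\le1+\gamma$, so $|p-\beta/\alpha|<5\gamma$. This determines the cell of $\mathbb E_ru$. If $m=l$, it is the ratio $p/q$ that is determined. Then either the cell of $\mathbb E_ru$ is determined, or $\mathbb E_ru$ and $\mathbb E_rv$ lie in the same cell. In every case (a) and (c) bound the probability by $C\varepsilon$. ∎

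An *elementary sum* is $L^{-1/2}\sum_{l\in\Lambda_k}c_ls_l(u)$, with $u\in G$ and real constants $|c_l|\le1$. A *$k$-block over $G$* is a sum of at most $M^3$ elementary sums, whose arguments $u$ may differ.

**LEMMA 6.** *Let* $X,X'$ *be* $k$-*blocks over* $G$. *Then* $D_t(X,X')\le L^{-1/5}$. *If* $N_t(Y)\le2$ *and* (2) *holds for all* $u\in G$, *then* $\|[X,Y]_t\|_1\le L^{-1/5}$.

PROOF. Since $CM^6L^{-1/4}\le L^{-1/5}$, it suffices to obtain the bound $CL^{-1/4}$ for elementary sums. Let $X=L^{-1/2}\sum c_ls_l(u)$.

Call $l$ *active* for $u$ if $N_t(u)\ge\rho_{l-1}$. All inactive levels but at most one satisfy $N_t(u)\le\rho_l$, and hence $N_t(s_l(u))\le\varepsilon$. Let $\tau_j$ be the first time $r\ge t$ with $N_r(u)\le\rho_j$; these times are deterministic. For active $l$ put
$$\xi_l=(\mathbb E_{\tau_l}-\mathbb E_{\tau_{l-1}})s_l(u).$$
These are martingale differences bounded by 3. By (d) and Lemma 5(i), $\|s_l(u)-\xi_l\|_2\le C\varepsilon$. Consequently,
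$$N_t\Big(X-L^{-1/2}\sum_{l\text{ active}}c_l\xi_l\Big)\le CL^{-1/2},\qquad N_t(X)\le C.\tag{3}$$

Take any $Y$ with $\|Y\|_2\le C$. The covariation $\chi_l=[\xi_l,Y]_t$ accumulates only on $[\tau_{l-1},\tau_l]$. Put $\bar\chi_l=\mathbb E_{\tau_{l-1}}\chi_l=\mathbb E_{\tau_{l-1}}(\xi_lY)$. These time intervals do not overlap, so
$$\sum\chi_l^2\le\Big(\sum[\xi_l,\xi_l]_t^2\Big)^{1/2}[Y,Y]_t,\qquad \sum\mathbb E\bar\chi_l^2\le9\,\mathbb E[Y,Y]_t.$$
Since $\mathbb E[\xi_l,\xi_l]_t^2\le C$, the Davis and Cauchy–Schwarz inequalities give $\|\sum c_l(\chi_l-\bar\chi_l)\|_1\le CL^{1/4}$. Therefore
$$\Big\|[X,Y]_t-L^{-1/2}\sum_{l\text{ active}}c_l\,\mathbb E_{\tau_{l-1}}(s_l(u)Y)\Big\|_1\le CL^{-1/4}.\tag{4}$$
The second assertion follows from (4) and Lemma 5(iii), applied to $Y-\mathbb E_tY$.

For the first assertion, let $X'$ have argument $v$. Delete from $X'$ the levels inactive for $v$, and the level $m$, if any, with $\rho_m<d_k(u,v)<\rho_{m-1}$. The remainder $Y$ satisfies $N_t(X'-Y)\le CL^{-1/2}$ and $\|Y\|_2\le C$.

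Let $m$ be a remaining level. By Lemma 5 and (d), $\mathbb E_{\tau_{l-1}}(s_l(u)s_m(v))$ is within $C\varepsilon$ in $L^1$ of a constant. This constant is 1 if $m=l$ and $d_k(u,v)\le\rho_l$, and 0 otherwise. By (4), $[X,X']_t$ is within $CL^{-1/4}+CL\varepsilon$ of a constant in $L^1$. ∎

The next lemma is where integrality of the weights enters. A *combination over $G$* is a finite formal sum $\nu=\sum n_v\delta_v$ with $v\in G$ and $n_v\in\mathbf Z$. Put $|\nu|=\sum|n_v|$ and $\nu(\varphi)=\sum n_v\varphi(v)$.

**LEMMA 7.** *Let* $|\nu|\le M$ *and* $\vartheta=N_t(\nu(\sigma_k))$. *There are a random variable* $Z$, *with* $8^kZ$ *a* $k$-*block over* $G$, *and a combination* $\nu'$ *over* $G$ *such that*
$$N_t(\nu(\sigma_k)-Z)\le C2^{-k}\vartheta+L^{-1/5},$$
$$|\nu'|\le C16^k(\vartheta^2+L^{-1/5}),\qquad\sum_{j<k}N_t\big((\nu-\nu')(\sigma_j)\big)\le L^{-1/5}.$$

PROOF. Call $l\in\Lambda_k$ *good* if none of the numbers $N_t(v)$ and $d_k(v,v')$, with $v,v'$ in the support of ν, lies in $(\rho_l,\rho_{l-1})$. At most $M^2$ levels are not good.

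At a good level, discard the $v$ with $N_t(v)\le\rho_l$. On the rest, $d_k(v,v')\le\rho_l$ is an equivalence relation, because $2\rho_l<\rho_{l-1}$. Move the coefficients of each class to one representative, obtaining $\nu_l=\sum n_{l,v}\delta_v$. For Lipschitz φ of period $2^k$,
$$N_t((\nu-\nu_l)(\varphi))\le M\rho_l\operatorname{Lip}\varphi.\tag{5}$$
Sums over $l$ below run over good levels. Put $W=4^{-k}L^{-1/2}\sum_l\nu_l(w_ls_l)$. By (5) and (d),
$$N_t(\nu(\sigma_k)-W)\le CM^3L^{-1/2}.$$

Let $g_{l,v}=w_l(v)-c_{l,v}$, with any constants $c_{l,v}\in[0,1]$. We claim that
$$N_t\Big(L^{-1/2}\sum_{l,v}n_{l,v}\,g_{l,v}\,s_l(v)\Big)^2=L^{-1}\sum_{l,v}n_{l,v}^2\|g_{l,v}\|_2^2+O(M^2/L).\tag{6}$$
To each term attach a time $\tau\ge t$ with $N_\tau(v)=\rho_{l-1}$. Then $N_\tau(g_{l,v})\le\varepsilon$, by (d) or because $w_l=1$ at the first level of the run. By Lemma 5(i),
$$\|\mathbb E_t(g_{l,v}s_l(v))\|_2\le C\varepsilon,\qquad \|g_{l,v}s_l(v)\|_2^2=\|g_{l,v}\|_2^2+O(\varepsilon).$$
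For two different terms, condition at the later of their times and replace both factors $g$ by their conditional expectations. Lemma 5(ii) shows that the expectation of the product is $O(\varepsilon)$. Summing proves (6).

Next put $\bar w_{l,v}=\exp(-2^{-k}|\mathbb ES_l(v)|)$. By (3) at time 0, $S_l(v)-\mathbb ES_l(v)$ is within $CL^{-1/2}$ in $L^2$ of a sum $H$ of at most $L$ martingale differences bounded by $3L^{-1/2}$. Azuma's inequality gives $\|e^{2^{-k}|H|}-1\|_2\le C2^{-k}$. Hence
$$\|w_l(v)-\bar w_{l,v}\|_2\le C2^{-k}\bar w_{l,v}+CL^{-1/2}.\tag{7}$$
Since $k$ is large, (7) remains true with $\|w_l(v)\|_2$ in place of $\bar w_{l,v}$ on the right.

Obtain $Z$ from $W$ by replacing each $w_l(v)$ by $\bar w_{l,v}$. Then $8^kZ$ has at most $M$ arguments, and its coefficients are at most $M^2L^{-1/2}$ in modulus. So it is a $k$-block. Two applications of (6) give
$$N_t(W-Z)^2\le C4^{-k}N_t(W)^2+CM^2/L,$$
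which proves the first assertion.

Let $l_*$ be the first level of $\Lambda_k$, and call $v$ *early* if $N_t(v)\ge\rho_{l_*}$. For early $v$, Lemma 5(i) applies at every later level, so $|\mathbb ES_l(v)|\le1$. By (7), $\|w_l(v)\|_2\ge1/2$. Now (6) gives
$$L^{-1}\sum_l\sum_{v\text{ early}}n_{l,v}^2\le C16^k(\vartheta^2+M^6/L).\tag{8}$$
Choose a good level minimizing the inner sum, and let $\nu'$ be the early part of $\nu_l$. At least $L/2$ levels are good, and $|n|\le n^2$ for integers. This gives the bound on $|\nu'|$. Finally, (5) and (d) bound the last sum in the lemma by $2M\varepsilon$. ∎

### 3.4. Induction on depth

Put
$$G_0=\mathbf Zx+\mathbf R,\qquad G_n=G_0+\{\mu(\sigma):\mu\text{ a combination over }G_{n-1}\}.$$
These groups increase, and their union is $\mathbf G(\sigma)$.

Let $\mathcal Y(n,k,t)$ consist of the finite sums $Y=cx+\sum_{j\ge k}X_j$, with $c\in\mathbf R$ and $X_j$ a $j$-block over $G_{n-1}$, whose tails
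$$Y_i=cx+\sum_{j\ge i}X_j,\qquad i\ge k,$$
all satisfy $N_t(Y_i)\le2$. For $n=0$ no blocks are allowed. This set increases with $t$ and decreases with $k$.

**LEMMA 8.** *Every* $G_n$ *is regular. If* $f\in G_n$, $k\ge k_0$ *and* $0<N_t(f)\le8^{-k}$, *then some* $Y\in\mathcal Y(n,k,t)$ *satisfies*
$$N_t\big(f/N_t(f)-Y\big)\le1/(10k).\tag{9}$$

PROOF. The case $n=0$ is immediate, since $[x,x]_t=1-t$. Assume the lemma for all smaller depths.

*Step 1. Covariations of tails.* We show that, for $p,q\le n$ and all $k,t$,
$$\|[X,Y']_t\|_1\le L_k^{-1/5}\quad\text{if }X\text{ is a }k\text{-block over }G_{p-1},\ Y'\in\mathcal Y(q,k+1,t),\tag{10}$$
$$D_t(Y,Y')\le6L_k^{-1/5}\quad\text{if }Y\in\mathcal Y(p,k,t),\ Y'\in\mathcal Y(q,k,t).\tag{11}$$
We use induction on $p+q$. Statement (10) is vacuous for $p=0$.

For (10), let $K=\varepsilon_k^{-4}$, $u\in G_{p-1}$, $r\ge t$ and $0<N_r(u)\le8^{-K}$. By (9), $u/N_r(u)$ is within $1/(10K)$ in $N_r$ of an element of $\mathcal Y(p-1,K,r)\subset\mathcal Y(p-1,k+1,r)$. Then (11) for $(p-1,q)$ gives
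$$D_r(u,Y')/N_r(u)\le1/K+6L_{k+1}^{-1/5}\le\varepsilon_k^3.$$
This is (2), so Lemma 6 proves (10). The same argument works with $p$ and $q$ exchanged.

For (11), expand
$$[Y,Y']_t=cc'(1-t)+\sum_{j\ge k}\big([X_j,X_j']_t+[X_j,Y'_{j+1}]_t+[Y_{j+1},X'_j]_t\big).$$
By Lemma 6 and (10), $D_t(Y,Y')\le5\sum_{j\ge k}L_j^{-1/5}\le6L_k^{-1/5}$.

*Step 2. Reduction of an arbitrary integer sum.* Fix a representation $f=mx+c+\mu(\sigma)\in G_n$, and define $\Theta_t\ge0$ by
$$\Theta_t^2=N_t(mx)^2+\sum_{j\ge k_0-1}N_t(\mu(\sigma_j))^2.$$
The series converges uniformly in $t$, so $\Theta_t$ decreases continuously to 0.

Suppose that $8^{-k}\le\Theta_t\le2\cdot8^{-k}$. Choose $J\ge k$ with
$$|\mu|\le M_J,\qquad \sum_{j>J}\|\mu(\sigma_j)\|_\infty\le L_k^{-1}.$$
Put $\nu_J=\mu$. For $j=J,J-1,\dots,k$, apply Lemma 7 to $\nu_j$ in the run $\Lambda_j$, obtaining $Z_j$ and $\nu_{j-1}=\nu_j'$.

To justify each application, note that the preceding ones give
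$$N_t((\mu-\nu_j)(\sigma_j))\le\sum_{i>j}L_i^{-1/5}\le L_j^{-1/5}.$$
Thus $N_t(\nu_j(\sigma_j))\le2\Theta_t$, and $|\nu_{j-1}|\le C16^j64^{-k}\le20^{j-1}$, as required for the next application. At the last step $|\nu_{k-1}|\le C4^{-k}<1$, so **$\nu_{k-1}=0$**.

Set $Z_j=0$ for $j<k$ and for $j>J$. The estimates of Lemma 7 now give
$$\sum_{j\ge k_0-1}N_t(\mu(\sigma_j)-Z_j)\le C2^{-k}\Theta_t.\tag{12}$$
Put $X_j=Z_j/\Theta_t$ and $Y=mx/\Theta_t+\sum X_j$. Each $X_j$, $j\ge k$, is a $j$-block, and (12) implies
$$N_t(mx/\Theta_t)^2+\sum_jN_t(X_j)^2=1+O(2^{-k}).$$
If $Y_{j+1}\in\mathcal Y(n,j+1,t)$, then (10) gives
$$N_t(Y_j)^2=N_t(X_j)^2+N_t(Y_{j+1})^2+O(L_j^{-1/5}).$$
Downward induction on $j$ therefore shows that all tails have $N_t\le2$, and that $N_t(Y)=1+O(2^{-k})$. Together with (12), this yields
$$Y\in\mathcal Y(n,k,t),\qquad N_t(f)=(1+O(2^{-k}))\Theta_t,\qquad N_t\big(f/N_t(f)-Y\big)\le C2^{-k}.\tag{13}$$

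*Step 3. Removal of the assumption on* Θ. Let $0<N_t(f)\le8^{-k}$. Then $\Theta_t>0$. Also $\Theta_t\le2\cdot8^{-k}$. Otherwise $\Theta_r=2\cdot8^{-k}$ at some later time $r$, and (13) would give $N_r(f)>8^{-k}$.

Multiplying the representation of $f$ by a positive integer brings $\Theta_t$ into $[8^{-k},2\cdot8^{-k}]$ without changing $f/N_t(f)$. Hence (13) proves (9).

Finally, let $f,g\in G_n$ have $N_t(f),N_t(g)\in(0,8^{-k}]$. By (9) and (11),
$$\frac{D_t(f,g)}{N_t(f)N_t(g)}\le\frac6{10k}+6L_k^{-1/5}\le\frac1k.$$
If either seminorm vanishes, (1) is trivial. Thus $G_n$ is regular. ∎

### 3.5. Proof of Theorem 2

*Property 1.* We first show that σ has no period $a\ne0$. Suppose that it has, and take $\mu=\delta_{x+a}-\delta_x$, so that $f=\mu(\sigma)=0$. If $\Theta_0>0$, then $\Theta_t=8^{-k}$ for some $t$ and some $k\ge k_0$, which contradicts (13). So $N_0(\mu(\sigma_k))=0$ for all $k$.

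Apply the proof of Lemma 7 to μ, with $t=0$ and $k$ large. Every level is good, $\nu_l=\mu$, and both arguments are early. Then (8) reads $2\le C16^kM_k^6/L_k$, which is false.

Since σ is bounded, it follows that $\sigma(y+a)-\sigma(y)$ is nonconstant for every $a\ne0$. We now use the commutator argument of Maurer and Rhodes [12].

Fix $z$ and a finite set $S\not\ni z$. We claim that the members of $\mathbf G(\sigma)$ vanishing on $S$ take every value at $z$. For $S=\emptyset$, use constants. Suppose the claim holds for $S$, and let $y\ne z$. Given $b$, choose $u\in\mathbf G(\sigma)$ vanishing on $S$ with $u(z)=b$. The function
$$\sigma(x-y+u(x))-\sigma(x-y)-\sigma(u(x))+\sigma(0)$$
vanishes on $S\cup\{y\}$. Its value at $z$ is a nonconstant continuous function of $b$. The attainable values thus form a group containing an interval, so they fill **R**. This proves the claim. Sums of such functions interpolate any finite data.

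*Property 2.* Let $f_n\in\mathbf G(\sigma)$ converge in measure on $J$ to a function $g$ that is not almost everywhere constant. Then $\liminf N_0(f_n)>0$. Otherwise a subsequence of the constants $\mathbb Ef_n$ would converge to $g$ in measure on $J$.

By Lemma 8, $\mathbf G(\sigma)$ is regular. Given $\varepsilon>0$, Lemma 4 therefore provides $h>0$ with $\mathbb P(|f_n-c|\le h)\le\varepsilon$ for all $c$ and all large $n$. Hence $\mathbb P(x\in J,\ g(x)=c)\le\varepsilon$. Since ε is arbitrary, every level set of $g$ is null.

*Property 3.* The closure of $\mathbf G(\sigma)$ contains the nonaffine function σ. By Property 2, it is neither C(**R**) nor any $\mathbf C_T$. Theorem 1 now gives the assertion. ∎

## 4. FUNCTIONS OF SEVERAL VARIABLES

The generalized Stone theorem of [1, Theorem 3] has the following counterpart for additive groups.

**THEOREM 3.** *Let* $\sigma\in C(\mathbf R)$ *be tame and nonaffine on some interval, and belong to no* $\mathbf C_T$. *Let* $X$ *be a compact space. If a closed additive subgroup* $\mathbf H\subset C(X)$ *contains the constants, separates points and satisfies* $\sigma\circ\mathbf H\subset\mathbf H$, *then* $\mathbf H=C(X)$.

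*Tameness cannot be omitted. For* σ *from Theorem 2, the functions on* $\mathbf R^n$ *generated from the coordinates and constants by subtraction and* σ *interpolate all finite data. On no cube do they uniformly approximate* $x_1/2$ *or, when* $n\ge2$, *the product* $x_1x_2$.

PROOF. The set $\{\varphi:\varphi\circ\mathbf H\subset\mathbf H\}$ is a closed near-ring containing σ. By the Corollary it is C(**R**). Thus $\mathbf H$ is a linear space closed under squaring, and the Stone–Weierstrass theorem applies.

For the second part, some linear form with integer coefficients is injective on a given finite set, so interpolation follows from Property 1. Fixing all variables except $x_1$ turns each generated function into a member of $\mathbf G(\sigma)$. Apply Property 3, fixing $x_2\notin\mathbf Z$ in the case of the product. ∎

## 5. DISCUSSION

The Gorban theorem requires no regularity of the nonlinearity beyond continuity. Theorems 1 and 2 show that this generality depends on multiplication by numbers. Apart from circle maps, that operation is redundant when the nonlinearity is tame and nonaffine on one interval. Yet every continuous activation can be changed arbitrarily little on a prescribed compact set so that networks with integer weights still fit all finite data and are not universal.

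A classical model for this behaviour is Hofmann's group $L^2([0,1],\mathbf Z)$, which is closed and connected but contains no line [13, Remark IV.3.17]. It also rests on the inequality $|n|\le n^2$. The additional difficulty here is to retain the effect under superpositions of unbounded depth.

We have not proved that the exponent 1/2 in Theorem 1 is sharp, since our construction gives no Hölder estimate for σ. It remains open whether a nonlinearity that is Hölder with some exponent $\alpha\le1/2$ can interpolate all finite data without being universal.
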